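# The Exact Rate of Hölder-Constrained Least Squares Above Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a ball of $\alpha$-Hölder functions is the standard example of empirical risk minimization over a non-Donsker class. For $0<\alpha<1$ and dimension $d>2$, the classical theory of Birgé and Massart places its worst-case risk between the minimax rate $n^{-2\alpha/(d+2\alpha)}$ and the entropy rate $n^{-\alpha/d}$. We show that the answer is neither: it is $n^{-2\alpha/((1+\alpha)d)}$. The upper bound holds under symmetric noise for every design of covering dimension $d$ in any metric space. It is attained under Gaussian noise for every $\alpha$ and every $d>2$. In large fixed dimension it is attained on the regular grid of the cube with the maximum norm. Both bounds treat the estimator as a projection onto pairwise constraints and analyze it by Kantorovich–Rubinstein duality.

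## 1 Introduction

Empirical risk minimization selects the function in a given class that best fits the data. When the entropy integral of the class converges, it typically attains the minimax rate. When the integral diverges, the general guarantee of Birgé and Massart (1993) is polynomially slower. They showed that the loss is real on specially constructed nonconvex classes, which does not determine what happens on a full Hölder ball.

For $\alpha$-Hölder functions in dimension $d>2$, local averaging has squared error $n^{-2\alpha/(d+2\alpha)}$, while the guarantee for least squares is $n^{-\alpha/d}$. Recent work treats the Lipschitz case $\alpha=1$. For $\alpha<1$, we know of no published bound that narrows this gap.

We approach the problem with an idea from personalized federated learning. Erickson and Johansson (2025) combine quadratic growth with Kantorovich–Rubinstein duality to bound the squared distance between two optimal models by a transport cost. They then project onto pairwise constraints $\|\theta_i-\theta_j\|^2\le tD_{ij}$, which for scalar models describe a $1/2$-Hölder ball. Applied directly to least squares, their argument returns the entropy rate. We refine it according to the following principle:

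> *The noise that the estimator fits at short range should also be fitted by the comparator.*

**Contributions.** Put $\beta=2\alpha/(1+\alpha)$.

- We prove the risk bound $O(n^{-\beta/d})$ for every design of covering dimension $d>2$. This improves the entropy rate by a power of $n$ for every $\alpha<1$.
- We prove a matching lower bound for every $\alpha\in(0,1)$ and every real $d>2$. This determines the worst-case rate up to constants and shows that it is not minimax.
- We show that the same rate is exact on the regular grid of $([0,1]^d,\ell_\infty)$ in all sufficiently large fixed dimensions. The proof is a rigidity theorem for Kantorovich potentials of white noise, which also gives the exact worst-case exponent on high-dimensional Euclidean cubes.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $|x-y|$ for the maximum-norm distance between lattice points. A vector $z$ has mean $\bar z$, positive and negative parts $z^\pm$, sums $z(B)=\sum_{x\in B}z_x$, and oscillation $\operatorname{osc}z=\max z-\min z$. Throughout, $0<\alpha<1$.

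## 2 Related work

**Least squares over large classes.** Least squares is nearly optimal for some non-Donsker classes, including isotonic functions (Han et al., 2019). For convex regression with $d\ge5$, it has the entropy rate up to logarithms (Kur et al., 2024). Cheng and Zhang (2026) find an intermediate rate at fixed strongly convex targets, although the worst case remains the entropy rate. Kur, Putterman and Rakhlin (2023) show that suboptimality over a convex class must come from bias. Closest to our work are two preprints on Lipschitz least squares, arXiv:2612.35456 and arXiv:2612.09358. The second obtains the unsquared worst-case rate $n^{-1/(2d)}$ for $d\ge3$. Our exponent agrees with the entropy exponent only at $\alpha=1$.

**Random matching.** Holroyd, Janson and Wästlund (2022) use the fact that, under a concave cost, far-matched points of opposite colours cannot be close. Lemma 3.2 combines an analogue of this with the monotonicity argument of Topkis (1978) and the $\ell_1$ contraction principle of Crandall and Tartar (1980).

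**Random-field models.** Our grid lower bound compares surface cost with random bulk gain, as Imry and Ma (1975) did. The multiscale estimate is in the spirit of Fisher, Fröhlich and Spencer (1984), and the grouping of nearby contours is adapted from Fröhlich and Spencer (1982). Bovier and Külske (1994) proved rigidity for integer-valued interfaces with nearest-neighbour interactions. Our potentials are real-valued and obey hard constraints at all distances.

## 3 Proposed approach

### 3.1 Main idea

Let $(X,\rho)$ be a design of $n$ points with diameter at most one. Repeated points are allowed. We observe $Y=\theta^\star+\xi\in\mathbb R^X$, where $\theta^\star$ belongs to
$$\mathcal K=\{\theta:\ |\theta_x-\theta_y|\le\rho(x,y)^\alpha\ \text{ for all }x,y\in X\}.$$
By McShane's extension theorem, $\mathcal K$ is the restriction to $X$ of the Hölder ball of any ambient space. The estimator is the Euclidean projection $\hat\theta=\Pi_{\mathcal K}(Y)$, and its worst-case risk is
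$$R(X)=\sup_{\theta^\star\in\mathcal K}\frac1n\,\mathbf E\|\hat\theta-\theta^\star\|^2 .$$

The empirical and population objectives grow quadratically around $\hat\theta$ and $\theta^\star$. Adding the two growth inequalities, as Erickson and Johansson do, gives $\|\hat\theta-\theta^\star\|^2\le\langle\xi,\hat\theta-\theta^\star\rangle$. After centering, duality bounds the right side by twice the cost of transporting $\xi^+$ to $\xi^-$ at price $\rho^\alpha$. On a grid this cost has order $n^{1-\alpha/d}$, and it comes mainly from the shortest distances.

To cancel that part, we use instead
$$\|\hat\theta-\theta^\star\|^2\le\|\tilde\theta-\theta^\star\|^2+2\langle\xi,\hat\theta-\tilde\theta\rangle,\tag{1}$$
which holds for every $\tilde\theta\in\mathcal K$, even one depending on $\xi$. Our comparator $\tilde\theta$ is a smoothing of $\theta^\star$ plus a mixture of optimal dual solutions of truncated transport problems.

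### 3.2 Calculating the cost of truncation

For $0<t\le1$, let $N(t)$ be the least number of sets of diameter at most $t$ that partition $X$, and define
$$W(t)=\max\{\langle\xi,\phi\rangle:\ \phi\in\mathcal K,\ \|\phi\|_\infty\le t^\alpha/2\}.$$
This is the dual of the transport problem in which mass may be left unmatched at price $t^\alpha/2$.

**Assumption 3.1 (Noise).** The $\xi_x$ are independent and symmetric, with variance at most one.

**Lemma 3.2.** *Under Assumption 3.1, with $c_\alpha=4^{-1/\alpha}/2$,*
$$\mathbf E[W(t)-W(t/2)]\le\tfrac12t^\alpha\sqrt{nN(c_\alpha t)}.$$

Chaining bounds $\mathbf EW(t)$ by a sum of such terms over all smaller scales. The lemma bounds each increment by its own term, which lets us give the scales different weights. All omitted proofs are in Appendix A.

### 3.3 A hard target

For $Z$ with $Z(X)=0$, call any maximizer of $\langle Z,\phi\rangle$ over $\mathcal K$ a *potential* of $Z$. Comparing two optimality conditions also gives a tool for lower bounds.

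**Lemma 3.3.** *If $\phi$ is a potential of $Z$, then $\|\hat\theta\|\le\|\phi\|+\|Y-Z\|$.*

*Proof.* For $h=\Pi_{\mathcal K}(Z)$ we have $\langle Z-h,\phi-h\rangle\le0\le\langle Z,\phi-h\rangle$. Hence $\|h\|^2\le\langle h,\phi\rangle$, so $\|h\|\le\|\phi\|$. The claim follows because the projection is nonexpansive. ∎

We therefore seek a large signal that leaves the potential nearly constant. Given a constant $\eta>0$ and a large integer $m$, set
$$\nu=\lceil(m/\eta)^{1/(1+\alpha)}\rceil,\qquad a=\nu^{-\alpha}/4,\qquad \vartheta(j)=a\cos\frac{\pi\nu(j-1/2)}m,\quad j\in[m].$$
The partial sums of $\vartheta$ are $a\sin(\pi\nu J/m)/(2\sin(\pi\nu/2m))$. They are at most $am/(2\nu)\le\eta$ in absolute value and vanish at $J=m$. We call a vector with these two properties *$\eta$-balanced*. Since $a\min(2,\pi\nu s)\le s^\alpha$, we also have
$$|\vartheta(j)-\vartheta(j')|\le(|j-j'|/m)^\alpha,\qquad \frac1m\sum_j\vartheta(j)^2=\frac{a^2}2\asymp m^{-\beta}.\tag{2}$$

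## 4 Convergence analysis

The upper bound depends on the design only through
$$\mathcal D=\int_0^1\sqrt{N(t)/n}\,dt\in[n^{-1/2},1].$$
To turn it into a rate, we bound the dimension.

**Assumption 4.1 (Covering dimension).** For some $d>2$ and $A\ge1$, we have $N(t)\le At^{-d}$ on $(0,1]$.

After rescaling by constants, this holds for every design in $[0,1]^d$ under any fixed norm.

**Theorem 4.2.** *Under Assumption 3.1, $R(X)\le(6+2/c_\alpha)\,\mathcal D^{\beta}$. If Assumption 4.1 also holds, then*
$$R(X)\le C_{\alpha,d,A}\;n^{-\beta/d}.$$

The lower bounds on cubes rest on the following rigidity theorem. It is stated in lattice units, so the diameter is not normalized.

**Theorem 4.3.** *There is $d_0=d_0(\alpha)$ such that the following holds for each integer $d\ge d_0$ and all large $m$. Let $\rho$ be a metric on $X=[m]^d$ with*
$$\rho(x,y)=1\ \text{ if }|x-y|=1,\qquad \rho(x,y)\ge\max\{1,2^{-d}|x-y|\}\ \text{ if }x\ne y.\tag{3}$$
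*Let $\vartheta\in\mathbb R^m$ be $1/(100d)$-balanced, let $\xi$ be standard Gaussian, and put $Z_x=\vartheta(x_1)+\xi_x-\bar\xi$. With probability at least $1-e^{-(\log m)^2/2}$, every potential $\phi$ of $Z$ satisfies $\operatorname{osc}\phi\le3(\log m)^{9\alpha}$.*

The constraints alone would permit an oscillation of order $m^\alpha$.

**Theorem 4.4.** *Let $\xi$ be standard Gaussian. In each case below, $c>0$ depends only on $\alpha$ and $d$.*

*(a) For every real $d>2$ and all large $m$, there is a set $X$ of $n=m\lceil m^{d-1}\rceil$ points in a Euclidean space with $N(t)\le3t^{-d}$ and $R(X)\ge cn^{-\beta/d}$.*

*(b) For every integer $d\ge d_0(\alpha)$ and all large $m$, the grid $X=\{1/m,\dots,1\}^d$ with the maximum norm has $R(X)\ge cn^{-\beta/d}$.*

*(c) There is $d_1(\alpha)$ such that, for every integer $d\ge d_1(\alpha)$, there are arbitrarily large designs $X\subset[0,1]^d$ with the Euclidean norm and $R(X)\ge cn^{-\beta/d}(\log n)^{-10}$.*

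Thus $R(X)\asymp n^{-\beta/d}$ in (a) and (b). Averaging over a partition has risk at most $t^{2\alpha}+N(t)/n$, which is $O(n^{-2\alpha/(d+2\alpha)})$ for the best $t$. Since
$$\frac\alpha d<\frac{2\alpha}{(1+\alpha)d}<\frac{2\alpha}{d+2\alpha},$$
least squares is polynomially better than its classical guarantee and polynomially worse than local averaging. At $\alpha=1/2$, the three rates are $n^{-1/(2d)}$, $n^{-2/(3d)}$ and $n^{-1/(d+1)}$.

## 5 Discussion

We have determined the worst-case rate of Hölder-constrained least squares for all $\alpha<1$ and all covering dimensions $d>2$. The upper bound balances an approximation error $r^{2\alpha}$ against a transport term $r^{\alpha-1}n^{-1/d}$. The lower bounds show that this balance is real: a cosine at the balancing wavelength is erased almost entirely, although local averaging recovers it.

**Limitations and extensions.** The lower bounds on cubes require large dimension, and we have not optimized $d_0$ or $d_1$. The designs of Theorem 4.4(a) cover every $d>2$, but their ambient dimension grows with $n$. For low-dimensional cubes, for the Euclidean regular grid and for independent uniform designs, we prove only the upper bound. Our lower bounds use exact ties between distances, so random designs may behave better. Finally, the loss is in-sample, and Lemma 3.2 needs both symmetric noise and scalar responses.

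## References

- Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- Bovier, A. and Külske, C. (1994). A rigorous renormalization group method for interfaces in random media. *Rev. Math. Phys.* 6.
- Cheng, Z. and Zhang, Z. (2026). On the risk of convex least squares at a strongly convex function. arXiv:2612.45956.
- Crandall, M. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.
- Erickson, S. and Johansson, M. (2025). Data-driven Laplacian-constrained personalized federated learning. arXiv:2505.07575.
- Fisher, D., Fröhlich, J. and Spencer, T. (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34.
- Fröhlich, J. and Spencer, T. (1982). The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Comm. Math. Phys.* 84.
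- Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.
- Holroyd, A., Janson, S. and Wästlund, J. (2022). Minimal matchings of point processes. arXiv:2012.07129.
- Imry, Y. and Ma, S. (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.
- Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2024). Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.
- Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
- *Risk and bias of least squares in convex and Lipschitz regression* (2026). arXiv:2612.35456.
- *Sup-norm convergence rates of nonparametric least squares estimators via local perturbations* (2026). arXiv:2612.09358.
- Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

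## A Proof of theoretical results

We use three standard facts.

- **Kantorovich–Rubinstein duality.** If $\phi$ is a potential of $Z$, there is $\pi\ge0$ with marginals $Z^+$ and $Z^-$ such that $\phi_x-\phi_y=\rho(x,y)^\alpha$ whenever $\pi_{xy}>0$.
- **Efron–Stein.** For independent coordinates, $\operatorname{Var}F(\xi)\le\frac12\sum_x\mathbf E(F(\xi)-F(\xi^{(x)}))^2$, where $\xi^{(x)}$ resamples coordinate $x$.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$.

### A.1 Proof of Lemma 3.2

Put $H=(t/2)^\alpha/2$. For an even integer $q\ge2$, let $\phi=\phi(\xi)$ be the unique maximizer over $\mathcal K$ of
$$F_\xi(\phi)=\langle\xi,\phi\rangle-\frac1q\sum_x(\phi_x/H)^q,$$
and let $u_x=H^{-1}(\phi_x/H)^{q-1}$. The optimality condition is
$$\langle\xi-u,\psi-\phi\rangle\le0\qquad\text{for all }\psi\in\mathcal K.\tag{4}$$
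Since $\mathcal K$ is invariant under adding constants, $u(X)=\xi(X)$.

The map $\xi\mapsto u$ preserves order. Indeed, let $\xi\le\xi'$ have maximizers $\phi$ and $\phi'$. The set $\mathcal K$ is closed under coordinatewise minima and maxima, and
$$F_\xi(\phi\wedge\phi')+F_{\xi'}(\phi\vee\phi')-F_\xi(\phi)-F_{\xi'}(\phi')=\langle\xi'-\xi,(\phi-\phi')^+\rangle\ge0.$$
Uniqueness forces $\phi\wedge\phi'=\phi$, so $u\le u'$.

Consequently, changing one coordinate of $\xi$ by $\Delta$ changes $u$ by exactly $|\Delta|$ in $\ell_1$. In particular $\|u\|_1\le\|\xi\|_1$. The map is also odd, so $\mathbf Eu=0$. For any partition of $X$ into sets $B$, Efron–Stein now gives
$$\sum_B\mathbf E\,u(B)^2\le\sum_x\operatorname{Var}\xi_x\le n.$$

Take a partition into $N(c_\alpha t)$ sets of diameter at most $c_\alpha t$. On each set, $\phi$ oscillates by at most $H/2$. So either $u$ has one sign there, or $|\phi|\le H/2$ there. By Cauchy–Schwarz,
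$$\mathbf E\|u\|_1\le\mathbf E\sum_B|u(B)|+n2^{1-q}/H\le\sqrt{nN(c_\alpha t)}+n2^{1-q}/H.$$

Apply (4) to a maximizer $\psi$ for $W(t)$. As $\langle u,\phi\rangle\ge0$, we get
$$W(t)\le\langle\xi,\phi\rangle+\tfrac12t^\alpha\|u\|_1.$$
Moreover $\|\phi\|_\infty\le H(H\|\xi\|_1)^{1/(q-1)}$, so $\limsup_{q\to\infty}\langle\xi,\phi\rangle\le W(t/2)$. Thus $W(t)-W(t/2)\le\frac12t^\alpha\liminf_q\|u\|_1$, and Fatou's lemma finishes the proof. ∎

### A.2 Proof of Theorem 4.2

By translation, assume $\theta^\star$ has mean zero. Fix $r\in(0,1]$ and let $T$ be an auxiliary random variable with $\mathbf P(T\le s)=\min(1,s/r)^{1-\alpha}$. Define
$$\omega(s)=s^\alpha-\mathbf E\min(s,T)^\alpha .$$
Then $\omega(0)=0$ and $\omega'(s)=\alpha\max(s,r)^{\alpha-1}$, so $\omega$ is increasing, concave and subadditive. Also $\omega(s)\ge s^\alpha-r^\alpha$. Hence the deterministic vector $g_x=\min_y\{\theta^\star_y+\omega(\rho(x,y))\}$ satisfies
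$$|g_x-g_y|\le\omega(\rho(x,y)),\qquad\|g-\theta^\star\|_\infty\le r^\alpha.$$

For $j\ge0$, let $t_j=2^{-j}$, let $\lambda_j=\mathbf P(t_j\le T<2t_j)$, and let $\phi^j$ attain $W(t_j)$. Set
$$\tilde\theta=g+\sum_j\lambda_j\phi^j.$$
Since $|\phi^j_x-\phi^j_y|\le\min(\rho(x,y),t_j)^\alpha$, the definition of $\omega$ gives $\tilde\theta\in\mathcal K$. Furthermore $\|\tilde\theta-\theta^\star\|_\infty\le\frac32r^\alpha$.

The estimator has mean $\bar\xi$ and oscillation at most one. Subtracting its midrange gives
$$\langle\xi,\hat\theta\rangle\le W(1)+n\bar\xi^2+n|\bar\xi|/2.$$
The last two terms have total expectation at most $1+\sqrt n/2\le\frac32n\mathcal D$. Next, $\mathbf E\langle\xi,g\rangle=0$, so Lemma 3.2 yields
$$
\begin{aligned}
\mathbf E\big[W(1)-\langle\xi,\tilde\theta\rangle\big]&=\sum_j\mathbf P(T<t_j)\,\mathbf E[W(t_j)-W(t_{j+1})]\\
&\le r^{\alpha-1}\sum_j\frac{t_j}2\sqrt{nN(c_\alpha t_j)}\le\frac{r^{\alpha-1}n\mathcal D}{c_\alpha}.
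\end{aligned}
$$
By (1),
$$R(X)\le\tfrac94r^{2\alpha}+2r^{\alpha-1}\mathcal D/c_\alpha+3\mathcal D.$$
Choosing $r=\mathcal D^{1/(1+\alpha)}$ proves the first claim. For the second, split the integral at $n^{-1/d}$ and use $N(t)\le n$ below that point. This gives $\mathcal D\le(1+2\sqrt A/(d-2))\,n^{-1/d}$. ∎

### A.3 Technical lemmas for Theorem 4.3

Here $X=[m]^d$, the metric satisfies (3), and $d$ is large in terms of $\alpha$. The triangle inequality gives $\rho(x,y)\le|x-y|$.

A *cell* is an element $c\in\mathcal C=[m-1]^d$, identified with the set $c+\{0,1\}^d\subset X$. Any $\phi\in\mathcal K$ oscillates by at most one on a cell. An *edge* joins two cells that differ by one in a single coordinate, and $\partial\mathcal V$ is the set of edges with exactly one endpoint in $\mathcal V\subset\mathcal C$.

Distances between cells are measured in $|\cdot|$, and distances to edges are measured to their endpoints. A set of cells is *$*$-connected* if it is connected by steps of $|\cdot|$-length one. Let $k_x$ be the number of cells containing $x$. Given $\mathcal V$, let $v_x$ be the fraction of these cells that belong to $\mathcal V$.

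**Lemma A.1.** *Let $1\le M<m-2$, and let $\phi$ be a potential of $Z$ with $\operatorname{osc}\phi>1+2M^\alpha$. Then there are $\mathcal V\subset\mathcal C$ and a $*$-connected set $\Gamma$ containing the endpoints of $\partial\mathcal V$ such that $|\partial\mathcal V|>M$, $|\Gamma|\le4^d|\partial\mathcal V|/2$, and*
$$\sum_x|Z_x|\,v_x(1-v_x)\le\sum_xZ_xv_x.\tag{5}$$

*Proof.* Put $s=\min\phi+M^\alpha$ and $\mathcal A=\{c:\min_{x\in c}\phi_x>s\}$. Translating a point $x\in c$ into a nearby cell shows that
$$\operatorname{dist}(c,\mathcal A)\le t\ \Rightarrow\ \phi_x>s-t^\alpha,\qquad \operatorname{dist}(c,\mathcal C\setminus\mathcal A)\le t\ \Rightarrow\ \phi_x\le s+1+t^\alpha.\tag{6}$$

*Contours.* Link two edges of $\partial\mathcal A$ if they lie on a common unit square, and call the resulting components *contours*. Each square contains an even number of edges of each contour. Squares generate the cycle space of the grid, so each contour $\gamma$ equals $\partial I_\gamma$ for some set $I_\gamma$.

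The endpoints of $\gamma$ are $*$-connected and have diameter at most $|\gamma|$. If $|\gamma|<m-2$, their bounding box misses a hyperplane in every coordinate direction, so its complement is connected. We then choose $I_\gamma$ inside the box. Every cell of $I_\gamma$ is thus within distance $|\gamma|$ of all endpoints of $\gamma$, and hence of both $\mathcal A$ and $\mathcal C\setminus\mathcal A$.

Some contour has more than $M$ edges. Otherwise, the symmetric difference of $\mathcal A$ and all the $I_\gamma$ has empty boundary, so it is $\mathcal C$ or $\emptyset$. In the first case every cell is within $M$ of $\mathcal A$, and (6) gives $\phi>\min\phi$ everywhere. In the second case every cell is within $M$ of $\mathcal C\setminus\mathcal A$, and (6) gives $\operatorname{osc}\phi\le1+2M^\alpha$. Both are impossible.

*Grouping.* Let $\kappa=\lceil2^{d+1}3^{1/\alpha}\rceil+1$. Select one contour with more than $M$ edges. Then repeatedly select any contour $\gamma$ within distance $\kappa|\gamma|$ of those already selected, until none remains. Each unselected contour has $|\gamma|<m-2$.

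Let $\mathcal V$ be the symmetric difference of $\mathcal A$ and the sets $I_\gamma$ of all unselected contours. Then $\partial\mathcal V$ is the union of the selected contours. Joining each selected contour to its predecessors by a shortest path gives $\Gamma$, with $|\Gamma|\le(\kappa+2)|\partial\mathcal V|\le4^d|\partial\mathcal V|/2$.

*Transport.* Let $\pi$ be given by duality. We claim that $\pi_{xy}>0$ implies $v_x=1$ or $v_y=0$. Suppose instead that there are cells $c\ni x$ and $c'\ni y$ with $c\notin\mathcal V$ and $c'\in\mathcal V$. Put $\ell=|x-y|\ge1$. A monotone path from $c$ to $c'$ crosses $\partial\mathcal V$, so both cells are within $2\ell$ of $\partial\mathcal V$.

If neither cell lies in an unselected $I_\gamma$, then $c\notin\mathcal A$ and $c'\in\mathcal A$. By (6), $\phi_x-\phi_y<1\le\rho(x,y)^\alpha$.

Otherwise, each unselected $\gamma$ whose set $I_\gamma$ contains $c$ or $c'$ satisfies $\kappa|\gamma|<|\gamma|+2\ell$. Hence $1\le|\gamma|<t$ for $t=2\ell/(\kappa-1)$. So $c$ is within $t$ of $\mathcal C\setminus\mathcal A$, and $c'$ is within $t$ of $\mathcal A$. By (6) and (3),
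$$\phi_x-\phi_y<1+2t^\alpha<3t^\alpha\le(2^{-d}\ell)^\alpha\le\rho(x,y)^\alpha.$$
Both cases contradict $\pi_{xy}>0$, which proves the claim.

The claim implies $v_x(1-v_x)+v_y(1-v_y)\le v_x-v_y$ on the support of $\pi$. Summing against $\pi$ gives (5). ∎

**Lemma A.2.** *Let $\xi$ be standard Gaussian, let $\Lambda\ge1$ be an integer, and let $\Phi:\mathbb R^X\to\mathbb R^{\mathcal C}$ be $L$-Lipschitz with $L\ge1$. Suppose $\mathbf E\Phi_c(\xi)^2\le(3\Lambda)^{-d}$ for all $c$. For $b>0$, with probability at least $1-ne^{-b}$, every $*$-connected $\Gamma$ satisfies*
$$\sum_{c\in\Gamma}\Phi_c^2\le6L^2\big[b+(1+2|\Gamma|/\Lambda)\,d\log(6\Lambda)\big].$$

*Proof.* Put $V=(3\Lambda)^d$. Traverse a spanning tree of $\Gamma$ in fewer than $2|\Gamma|$ steps, and record every $\Lambda$th position. This gives $j\le1+2|\Gamma|/\Lambda$ centres, consecutive ones within $\Lambda$, whose balls of radius $\Lambda$ cover $\Gamma$. There are at most $nV^j$ such sequences of length $j$.

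For a fixed sequence, the Euclidean norm of $\Phi$ on the union of the balls is $L$-Lipschitz and has mean at most $\sqrt j$. Let $b_j=b+j\log(2V)$. Except with probability $e^{-b_j}$, its square is at most $2j+4L^2b_j\le6L^2b_j$. Finally, $\sum_{j\ge1}nV^je^{-b_j}=ne^{-b}$. ∎

### A.4 Proof of Theorem 4.3

Put $b=\log^2m$ and $M=\log^9m$. We show that, with the stated probability, no pair $(\mathcal V,\Gamma)$ satisfies the conclusion of Lemma A.1. We work on the event $|\bar\xi|\le1/8$. Since $\|\vartheta\|_\infty\le1/8$, we then have $|Z_x|\ge|\xi_x|-1/4$.

*Step 1: weights.* For a cell $c$, define
$$w(c)=\sum_{x\in c}1/k_x=\prod_iw_1(c_i),$$
where $w_1=3/2$ at the two ends of $[m-1]$ and $w_1=1$ elsewhere. For an edge $e$ in direction $i$, let $c_e$ be its lower endpoint and $F_e\subset X$ the intersection of its two cells. Put
$$w(e)=\sum_{x\in F_e}1/k_x=\tfrac12\prod_{j\ne i}w_1((c_e)_j).$$
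Then $1/2\le w(e)\le2^d/d$, and $w(c)\le3w(e)$ for every cell on the line through $e$. Let $P=\sum_{e\in\partial\mathcal V}w(e)$, so that $|\partial\mathcal V|\le2P$ and $|\Gamma|\le4^dP$.

*Step 2: the left side of (5).* The cells containing $x$ form a subcube. In each direction, at most $k_x\min(v_x,1-v_x)\le2k_xv_x(1-v_x)$ of its edges lie in $\partial\mathcal V$. An edge $e$ belongs to this subcube exactly when $x\in F_e$. Define
$$\operatorname{cap}(e)=\frac1{w(e)}\sum_{x\in F_e}\frac{|\xi_x|}{k_x},\qquad\Phi^0_c=\max_{e\ni c}\big(\tfrac34-\operatorname{cap}(e)\big)^+.$$
For this field, and for the fields $\Phi^\ell$ below, write $E_\ell=\sum_{e\in\partial\mathcal V}w(e)(\Phi^\ell_{c_e})^2$. Since $\operatorname{cap}(e)\ge\frac12-(\Phi^0_{c_e})^2$,
$$\sum_x|Z_x|v_x(1-v_x)\ge\frac1{2d}\sum_{e\in\partial\mathcal V}w(e)\big(\operatorname{cap}(e)-\tfrac14\big)\ge\frac P{8d}-E_0.\tag{7}$$

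*Step 3: the signal.* We have
$$\sum_x\vartheta(x_1)v_x=\sum_{c\in\mathcal V}\sum_{x\in c}\vartheta(x_1)/k_x.$$
Fix a line of cells in direction one, whose edges have a common weight $w(e)$. Along this line the inner sums add to zero. Each of their partial sums is $2w(e)$ times an average of partial sums of $\vartheta$. Summation by parts on each line gives
$$\sum_x\vartheta(x_1)v_x\le0.02\,P/d.\tag{8}$$

*Step 4: the noise.* Let $\ell_*$ be the least power of two that is at least $m-1$. Repeatedly halving each coordinate interval gives nested partitions of $\mathcal C$ at levels $\ell=\ell_*,\dots,2,1$. A box of level $\ell$ has sides of between $\ell/2$ and $\ell$ cells. For $c$ in a box $Q$ of level $\ell$, put
$$\zeta_\ell(c)=\frac1{w(Q)}\sum_{c'\in Q}\sum_{x\in c'}\frac{\xi_x}{k_x}.$$
Then $\zeta_{\ell_*}=\bar\xi$. Writing $\chi$ for the indicator of $\mathcal V$, we obtain
$$\sum_x(\xi_x-\bar\xi)v_x=\sum_{\ell<\ell_*}\sum_cw(c)\chi(c)\big(\zeta_\ell(c)-\zeta_{2\ell}(c)\big).$$

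Consider a box $Q$ of level $2\ell$, on which $\chi$ has $w$-weighted mean $\chi_Q$. Its contribution is $\sum_{c\in Q}w(c)(\chi(c)-\chi_Q)\zeta_\ell(c)$. Because $w$ is a product weight, averaging one coordinate at a time bounds $\sum_Qw|\chi-\chi_Q|$ by the total weight of the axis-parallel lines of $Q$ on which $\chi$ is nonconstant. Each such line contains an edge $e\in\partial\mathcal V$ and has weight at most $6\ell w(e)$.

Let $a_\ell(c)$ be the maximum of $|\zeta_\ell|$ over the box of level $2\ell$ containing $c$. Put
$$\tau_\ell=\frac1{800d\ell^2},\qquad\Phi^\ell=(a_\ell-\tau_\ell)^+,$$
so that $a_\ell\le2\tau_\ell+(\Phi^\ell)^2/\tau_\ell$. Summing over dyadic $\ell$ gives
$$\sum_x(\xi_x-\bar\xi)v_x\le\sum_\ell6\ell\sum_{e\in\partial\mathcal V}w(e)a_\ell(c_e)\le0.03\,P/d+4800d\sum_\ell\ell^3E_\ell.\tag{9}$$

*Step 5: the exceptional terms.* We apply Lemma A.2 to $\Phi^\ell$ with $\Lambda_\ell=(2\ell)^{14d}$, and to $\Phi^0$ with $\Lambda_1$.

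All these fields are $2^d$-Lipschitz. For $\Phi^0$, coordinate $c$ changes by at most $\max_{x\in c}|\xi_x-\xi'_x|$, and each point lies in at most $2^d$ cells. For $\Phi^\ell$, Jensen's inequality and $w\ge1$ give $\|\zeta_\ell\|\le\|\xi\|$. In addition, $\zeta_\ell$ is constant on boxes of level $\ell$, each of which fills at least a fraction $4^{-d}$ of its parent.

It remains to check the moment condition. The variable $\operatorname{cap}(e)$ averages the $|\xi_x|$ with coefficients at most $(2/3)^{d-1}$, and it has mean $\sqrt{2/\pi}>0.79$. For large $d$, concentration gives
$$\mathbf E(\Phi^0_c)^2\le2d\exp\big(-0.0008\,(3/2)^{d-1}\big)\le(3\Lambda_1)^{-d}.$$

Similarly, $\zeta_\ell(c)$ averages the $\xi_x$ with coefficients at most $\min(2/3,2/\ell)^d\le(2\ell)^{-d/4}$. This also bounds its variance. For large $d$, we have $\tau_\ell^2(2\ell)^{d/4}/2\ge20d^2\ell$ for all $\ell\ge1$. A box has at most $2^d$ children, so integrating the Gaussian tail gives
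$$\mathbf E(\Phi^\ell_c)^2\le2^{d+2}e^{-20d^2\ell}\le(3\Lambda_\ell)^{-d}.$$
For $\ell>b$, the same tail bound shows that $\Phi^\ell$ vanishes identically, except with probability $2ne^{-b}$.

Now use $E_\ell\le2^d\sum_{c\in\Gamma}(\Phi^\ell_c)^2$, together with $|\Gamma|\le4^dP$ and $\log(6\Lambda_\ell)/\Lambda_\ell\le(2\ell)^{-7d}$. Simultaneously for all pairs $(\mathcal V,\Gamma)$, we obtain
$$E_0\le2^{-d}P+C_db,\qquad E_\ell\le(2\ell)^{-d}P+C_db\quad(1\le\ell\le b),\qquad E_\ell=0\quad(\ell>b).$$
The total failure probability, including the event $|\bar\xi|>1/8$, is $O(ne^{-b}\log m)$. This is at most $e^{-b/2}$ for large $m$.

*Step 6: conclusion.* Insert (7), (8) and (9) into (5). For large $d$,
$$0.125\,P/d\le0.07\,P/d+C_db^4.$$
Hence $|\partial\mathcal V|\le2P\le C_d'\log^8m<M$ for large $m$. So the conclusion of Lemma A.1 cannot hold, and $\operatorname{osc}\phi\le1+2M^\alpha\le3(\log m)^{9\alpha}$. ∎

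### A.5 Proof of Theorem 4.4

In each case, $\theta^\star$ is a constant multiple of the cosine $\vartheta$ of Section 3.3, applied to the first coordinate. Thus $\|\theta^\star\|\asymp a\sqrt n$, where $a\asymp m^{-\alpha/(1+\alpha)}$. We find $Z$ and a potential $\phi$ such that $\|\phi\|+\|Y-Z\|=o(a\sqrt n)$ with probability tending to one. Lemma 3.3 then gives $R(X)\ge cm^{-\beta}$.

**(a)** Let $k=\lceil m^{d-1}\rceil$. Place the point $(j,i)\in[m]\times[k]$ at $m^{-1}(j,e_i/\sqrt2)\in\mathbb R^{1+k}$, where $e_i$ is a standard basis vector. Call the points with a given $j$ a *fibre*.

The minimum distance is $1/m$. It is attained by all pairs in a fibre and by the pairs $(j,i),(j+1,i)$. Any $q$ consecutive fibres have diameter at most $q/m$. Hence $N(t)\le3/t$ for $t\ge1/m$, and $N(t)\le n\le2t^{-d}$ otherwise.

Let $p=\mathbf P(\xi_x\ge2)^2$ and $\eta=p/10$. Take $\theta^\star_{j,i}=\vartheta(j)$, which lies in $\mathcal K$ by (2), and put $Z=Y-\bar\xi$. Let $S_j$ be the sum of $Z$ over the first $j$ fibres. Its noise part is a centered Gaussian with variance at most $n$, and $\sqrt n\log m=o(k)$ because $d>2$. So, with probability tending to one, $|S_j|\le pk/5$ for all $j$.

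By Hoeffding's inequality, the following also holds with probability tending to one. For each $j<m$, at least $pk/5$ indices $i\equiv j\pmod 2$ have $Z_{j,i}\ge1$ and $Z_{j+1,i}\le-1$, and at least $pk/5$ have the reverse pattern.

Move the signed amount $S_j$ from fibre $j$ to fibre $j+1$ along these pairs, at most one unit per pair. The parity condition ensures that no point is used twice. What remains sums to zero in each fibre and can be matched there. We have transported $Z^+$ to $Z^-$ using only distance $1/m$, so
$$\langle Z,\psi\rangle\le m^{-\alpha}\|Z\|_1/2\qquad\text{for all }\psi\in\mathcal K.$$
Equality holds for $\phi=m^{-\alpha}\operatorname{sign}(Z)/2\in\mathcal K$, which is therefore a potential. Finally, $m^{-\alpha}=o(a)$, and $|\bar\xi|=o(a)$ in probability.

**(b)** Take $\eta=1/(100d)$, $\theta^\star_x=\vartheta(x_1)$ in lattice coordinates, and $Z=Y-\bar\xi$. The maximum norm satisfies (3). After rescaling, Theorem 4.3 shows that a potential with minimum zero has $\|\phi\|_\infty\le3m^{-\alpha}\log^9m=o(a)$.

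**(c)** We first realize a metric satisfying (3) in Euclidean space. Let $k=d_0(\alpha)$, which we may assume is at least $7$, and let $\lambda=2^{-k}$. Define a symmetric matrix $G$ indexed by $(\mathbb Z/2^k\mathbb Z)^k$ as follows:

- $G_{gg}=1/2$;
- $G_{gg'}=\lambda^2\|z\|^2/2$ if $g-g'\equiv z$ for some nonzero $z\in\{-1,0,1\}^k$;
- all other entries are zero.

Since $k(3/4)^k\le1$, the matrix is diagonally dominant. It is therefore the Gram matrix of vectors $f_g\in\mathbb R^{2^{k^2}}$.

Set $\iota(x)=(\lambda x,f_{x\bmod2^k})$ for $x\in[m]^k$. For noncongruent $x$ and $y$,
$$\|\iota(x)-\iota(y)\|^2=\lambda^2\|x-y\|^2+1-2G_{xy}\ge1,$$
with equality when $|x-y|=1$. Distinct congruent points are at distance at least $\lambda2^k=1$. All distances are at least $\lambda|x-y|$. Thus (3) holds in dimension $k$.

Let $d\ge d_1:=k+2^{k^2}$ and $S=\log^{10}m$. In $\mathbb R^d$, take the translates of $\iota([m]^k)$ by $(0,Sz)$ for $z\in[\lfloor m/S\rfloor]^{d-k}$. Distinct copies are at least $S-2$ apart. Scaling by $h=1/(2m\sqrt d)$ gives a design $X\subset[0,1]^d$ of diameter at most one, with $n\ge(m/2S)^d$.

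Take $\eta=1/(100k)$, and let $\theta^\star=(\lambda hm)^\alpha\vartheta(x_1)$ on each copy. This vector lies in $\mathcal K$ by (2). Obtain $Z$ by centering $Y$ on each copy, so that $\mathbf E\|Y-Z\|^2=nm^{-k}$.

On each copy, choose a potential of $Z$ with minimum zero. By Theorem 4.3 and a union bound over the copies, all of them are at most $3h^\alpha(\log m)^{9\alpha}\le h^\alpha(S-2)^\alpha$ with probability tending to one. Their concatenation $\phi$ then satisfies the constraints between copies, so it is a potential of $Z$ on $X$. It has $\|\phi\|_\infty=o(a)$. Hence $R(X)\ge cm^{-\beta}$, and the claim follows from $m\le2n^{1/d}\log^{10}n$ and $\beta<1$. ∎
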